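# Parameter choice under noise of unknown level and unknown color

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* Inverse problems, heuristic parameter choice, colored noise, exact oracle inequalities, Bakushinsky veto.

**Abstract.** We determine the cost of choosing a regularization parameter from one data set when neither the level nor the color of the noise is known, and nothing is assumed about the solution. To every model for the color we attach a number $\Gamma$. We show that the best constant in the mean square oracle inequality for spectral cut-off lies between $1+\Gamma$ and $1+12\Gamma$. The upper bound comes from a minimization scheme. In particular, ignorance of the noise is asymptotically free if and only if no two distinct admissible noise spectra differ by a finite amount of energy in the solution space. In that case every constant above one is also reached for Tikhonov and Landweber regularization, and against all monotone filters. The results cover all superpositions of power laws and all regularly varying colors, in the statistical, Bayesian and average case settings.

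## 1. Introduction

An ill-posed linear equation

$$Ax=y \tag{1}$$

can be solved from perturbed data only after regularization, and the outcome depends on the choice of the regularization parameter. For Gaussian noise with known covariance this choice is well understood. In mildly ill-posed problems there are rules which, for every solution, do asymptotically as well as the best parameter [11, 12].

In applications one often knows neither the level of the noise nor its *color*, that is, the way its energy is spread over the frequencies. One then meets the *Bakushinsky veto* [2]: a perturbation in the range of $A$ cannot be told from a change of the solution, so no rule based on the data alone converges for all perturbations.

Bauer and Mathé [4], following [5, 3], explain why such rules can succeed nonetheless. They obtain an oracle inequality for quasi-optimality, up to a constant, provided that the propagated noise grows geometrically *and* the bias decays geometrically. For noise of unknown color they also analyze a residual principle under a polynomial Gaussian prior, and obtain convergence at a rate which is not optimal. This leaves a basic question open. How much must be lost by not knowing the noise, if the solution is arbitrary?

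We answer this question for mildly ill-posed problems. The possible colors are described by a cone $\mathcal T$ of profiles, where $T(r)$ is the noise energy that is propagated into the solution space up to frequency $r$. Let $\Pi$ be the best leading constant in a mean square oracle inequality which holds for all solutions, all noise levels and all colors from $\mathcal T$. We prove that

$$1+\Gamma\le\Pi\le1+12\,\Gamma,\qquad \Gamma=\sup_{T,T'}\frac{T(1)-T'(1)}{2T'(1)+\operatorname{TV}(T-T')},$$

where $\operatorname{TV}$ is the total variation on $[1,\infty)$. Hence there is a dichotomy. If two distinct profiles differ by a function of bounded variation, then their difference can be hidden in a random solution, and every rule loses a fixed factor. Otherwise nothing is lost asymptotically. So the ambiguity behind the veto is the only obstruction.

Section 2 introduces the setting and the minimization scheme, and Section 3 contains the main result. In Section 4 we verify the assumptions, determine $\Gamma$ or its vanishing in examples, and compare with earlier studies. Section 5 extends the dichotomy to general regularization schemes.

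## 2. Setting and minimization scheme

### 2.1. The model

Let $A\colon\mathcal X\to\mathcal Y$ be an injective compact operator between infinite-dimensional real Hilbert spaces, with singular system $(t_k,u_k,v_k)$ and $t_1\ge t_2\ge\dots$. We are given one data set $y^\delta=Ax+\delta\xi$ with $\delta>0$. Dividing its coefficients by $t_k$ gives

$$z_k=\theta_k+\delta\zeta_k,\qquad \theta_k=\langle x,u_k\rangle,\quad \zeta_k=\langle\xi,v_k\rangle/t_k. \tag{2}$$

A *noise law* $Q$ is a distribution of the sequence $(\zeta_k)$ with zero means and finite variances. The $\zeta_k$ may be dependent, and $\xi$ need not belong to $\mathcal Y$. We put $s_k=\delta^2\,\mathbb E\zeta_k^2$.

**Example 1** (Spectral cut-off). For real $r\ge0$ let $x_r^\delta=\sum_{k\le r}z_ku_k$. We use the following quantities, all of which are squared:

$$U(r)=\|x_r^\delta\|^2,\qquad N(r)=\sum_{k\le r}\zeta_k^2,\qquad V(r)=\mathbb EN(r),$$

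$$B(r)=\sum_{k>r}\theta_k^2,\qquad S(r)=\delta^2V(r),\qquad E(r)=B(r)+S(r)=\mathbb E\|x-x_r^\delta\|^2 .$$

Only $U$ is observed. We shall always have $V(r)\to\infty$. Then $E$ has a minimizer $n_\#$ among the integers $n\ge0$, and we write $E_\#=E(n_\#)$.

**Example 2** (Filters). A *filter* is a sequence $1\ge\lambda_1\ge\lambda_2\ge\dots$ tending to zero, and $\mathcal F$ is the set of all filters. The reconstruction $x_\lambda^\delta=\sum_k\lambda_kz_ku_k$ has mean squared error

$$E(\lambda)=B(\lambda)+S(\lambda),\qquad B(\lambda)=\sum_k(1-\lambda_k)^2\theta_k^2,\quad S(\lambda)=\sum_k\lambda_k^2s_k .$$

A *regularization scheme* is a sequence of filters $\lambda^{(n)}$ with $\lambda_k^{(n)}\uparrow1$ for each $k$. Examples are spectral cut-off, Landweber iteration, and Tikhonov regularization $\lambda^{(n)}_k=t_k^2/(t_k^2+\alpha_n)$ with any sequence $\alpha_n\downarrow0$.

### 2.2. The setting

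A *rule* is a measurable function $n_*$ of the data with values in $\{0,1,\dots\}$. It has *oracle constant* $\Omega$ on a class $\mathcal Q$ of noise laws if there is $C<\infty$ such that

$$\mathbb E\|x-x_{n_*}^\delta\|^2\le\Omega\,E_\#+C\delta^2\qquad\text{for all }x\in\mathcal X,\ \delta>0,\ Q\in\mathcal Q. \tag{3}$$

The *price* $\Pi(\mathcal Q)$ is the infimum of these constants over all rules. The last term in (3) is of lower order, since $E_\#/\delta^2\to\infty$ as $\delta\to0$ whenever infinitely many $\theta_k$ are nonzero.

For $0<a\le b<\infty$ let $\mathcal T_{a,b}$ be the set of *profiles* $T\colon(0,\infty)\to[0,\infty)$ with

$$q^aT(r)\le T(qr)\le q^bT(r),\qquad r>0,\ q\ge1. \tag{4}$$

We set $T(0)=0$. A *color model* is a subset $\mathcal T$ of some $\mathcal T_{a,b}$ which contains a nonzero profile and is closed under pointwise limits and under the maps $T\mapsto cT(q\,\cdot)$ for $c\ge0$, $q>0$. These invariances say that neither a level nor a characteristic frequency of the noise is known.

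We denote by $\mathcal Q_{\mathcal T}$ the class of laws with independent coordinates $\zeta_k\sim\mathcal N(0,T(k)-T(k-1))$, where $T\in\mathcal T$ and $T(1)=1$.

The *ambiguity* of $\mathcal T$ is

$$\Gamma=\sup\Big\{\frac{T(1)-T'(1)}{2T'(1)+\operatorname{TV}(T-T')}:\ T,T'\in\mathcal T\setminus\{0\},\ \operatorname{TV}(T-T')<\infty\Big\}. \tag{5}$$

Here and below a prime marks a second object, not a derivative. We have $0\le\Gamma<\infty$, because

$$(2^a-1)T(1)\le T(2)-T(1)\le(2^b-1)T'(1)+\operatorname{TV}(T-T').$$

We call $\mathcal T$ *rigid* if $\operatorname{TV}(T-T')=\infty$ for all distinct $T,T'\in\mathcal T$. Nonzero profiles are unbounded, and a point where two profiles differ can be moved to $1$ by a dilation. Hence $\mathcal T$ is rigid if and only if $\Gamma=0$.

### 2.3. Parameter choice

For a grid $G=\{1=q_0<q_1<\dots<q_I\}$ let $|g|_G=\sum_{i=1}^I|g(q_i)-g(q_{i-1})|$. We call $G$ *admissible* for $\gamma>0$ if

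$$T(1)\le(1+2\gamma)T'(1)+\gamma|T-T'|_G\qquad\text{for all }T,T'\in\mathcal T. \tag{6}$$

**Lemma 2.1.** *For every $\gamma>\Gamma$ there is an admissible grid.*

*Proof.* The grids $G_j=\{2^{i/2^j}:0\le i\le j2^j\}$ increase, and their union is dense in $[1,\infty)$. If none is admissible, there are $T_j,T_j'\in\mathcal T$ with

$$1=T_j(1)>(1+2\gamma)T_j'(1)+\gamma|T_j-T_j'|_{G_j}.$$

By (4) and the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a pair $T,T'\in\mathcal T$. The corresponding weak inequality holds for this pair on every fixed $G_j$. Profiles are continuous, so

$$1=T(1)\ge(1+2\gamma)T'(1)+\gamma\operatorname{TV}(T-T').$$

Thus the variation is finite and $T'\ne0$. The quotient in (5) is then at least $\gamma$, a contradiction. □

Fix $\gamma>\Gamma$ and an admissible grid $G$. We estimate the noise propagation by

$$\hat S_\gamma(n)=\inf_{T\in\mathcal T}\big\{(1+2\gamma)T(1)+\gamma\,|U(n\,\cdot)-T|_G\big\}, \tag{7}$$

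and let $n_*$ be the smallest minimizer of

$$f(n)=2\hat S_\gamma(n)-\|x_n^\delta\|^2,\qquad n=0,1,\dots \tag{8}$$

The increments of $U(n\,\cdot)$ are the quasi-optimality values $\|x^\delta_{nq_i}-x^\delta_{nq_{i-1}}\|^2$. So (7) fits a noise profile to the quasi-optimality function beyond $n$, by least absolute deviations, and extrapolates back to $n$. It is a Lipschitz function of these values, and hence measurable.

**Example 3** (One power law). For $\mathcal T=\{cr^\rho:c\ge0\}$ the grid $\{1,M\}$ with $M^\rho=1+1/\gamma$ is admissible. The infimum in (7) is attained at $T=0$, and

$$f(n)=2\gamma\|x_{Mn}^\delta-x_n^\delta\|^2-\|x_n^\delta\|^2 .$$

## 3. Main result

### 3.1. Assumptions

We fix a color model $\mathcal T$ and a class $\mathcal Q$. All assumptions concern the noise. The first asks that at high frequencies, and over each bounded range of scales, the noise resembles some profile. This profile may change with the frequency.

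**Assumption 3.1** (color). We have $\sup_QV(n)<\infty$ for all $n$, and $\inf_QV(n)>0$ for large $n$. For every $M>1$,

$$\lim_{n\to\infty}\ \sup_{Q\in\mathcal Q}\ \inf_{T\in\mathcal T,\ T(1)=1}\ \sup_{1\le r\le M}\Big|\frac{V(nr)}{V(n)}-T(r)\Big|=0 .$$

**Assumption 3.2** (concentration). For every $\eta>0$,

$$\lim_{m\to\infty}\sup_{Q\in\mathcal Q}\mathbb E\sup_{n\ge m}\big(|N(n)-V(n)|-\eta V(n)\big)_+=0 .$$

**Assumption 3.3** (effective dimension). The largest eigenvalue $L(n)$ of the covariance matrix of $(\zeta_1,\dots,\zeta_n)$ satisfies $\sup_QL(n)/V(n)\to0$.

We show in § 4.1 that $\mathcal Q_{\mathcal T}$ always satisfies these assumptions. They are in force for the rest of this section.

By Assumption 3.1 there are $n_1\ge1$ and $1<w_-\le w_+$ such that $\inf_QV(n_1)>0$ and

$$w_-V(n)\le V(2n)\le w_+V(n),\qquad n\ge n_1,\ Q\in\mathcal Q. \tag{9}$$

In particular $\inf_QV(n)\to\infty$. Constants $C$ may depend on the class $\mathcal Q$ and on the chosen parameters, but never on $x$, $\delta$ or the individual $Q$.

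We call a random variable $W\ge0$, depending on $(x,\delta,Q)$, *negligible* if for every $\varepsilon>0$ there is $C$ such that

$$\mathbb E(W-C\delta^2)_+\le\varepsilon(E_\#+\delta^2)\qquad\text{for all }x,\delta,Q .$$

Finite sums and constant multiples of negligible variables are negligible, and so is $\delta^2$. A negligible $W$ satisfies $\mathbb EW\le\varepsilon E_\#+C_\varepsilon\delta^2$ for every $\varepsilon>0$.

### 3.2. Estimating the noise propagation

We first control the mixed terms between solution and noise.

**Lemma 3.1.** *There are positive numbers $\omega_m\downarrow0$ such that, for $n\ge m\ge n_1$, $Q\in\mathcal Q$ and $c\in\mathbb R^n$,*

$$\mathbb E\max_{j\le n}\Big(\sum_{k\le j}c_k\zeta_k\Big)^2\le\omega_mV(n)\sum_kc_k^2 .$$

*The same holds for the sums over $j<k\le n$.*

*Proof.* Let $\sum c_k^2=1$ and $J\in\mathbb N$. Sort the indices $j$ by the integer part of $J\sum_{k\le j}c_k^2$, and pick one representative from each of the at most $J+1$ classes. By the Cauchy–Schwarz inequality, each partial sum differs from that of its representative by at most $\sqrt{N(n)/J}$. The expectation is therefore at most $2(J+1)L(n)+2V(n)/J$. Optimize over $J$ and use Assumption 3.3. Reversing the order of the indices gives the second assertion. □

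**Lemma 3.2.** *Let $K_0=w_+/(1-1/w_-)$, $m\ge n_1$ and $\phi=\sum\phi_ku_k\in\mathcal X$. There is a random variable $Z\ge0$ with $\mathbb EZ\le K_0\,\omega_m\|\phi\|^2$ such that, for all filters with $S(\lambda)<\infty$ and all $n$,*

$$\Big(\delta\sum_{k\le n}\lambda_k\phi_k\zeta_k\Big)^2\le Z\,\big(S(\lambda)+S(m)\big).$$

*Proof.* Put $m_{-1}=0$ and $m_j=2^jm$ for $j\ge0$. Let $X_j$ be the largest modulus of a partial sum of $\delta\phi_k\zeta_k$ within the block $m_{j-1}<k\le m_j$. By Lemma 3.1, the variable $Z_0=\sum_{j\ge0}X_j^2/S(m_j)$ has mean at most $\omega_m\|\phi\|^2$.

By summation by parts, block $0$ contributes at most $X_0$ to the sum, and block $j\ge1$ at most $\lambda_{m_{j-1}}X_j$. By the Cauchy–Schwarz inequality and (9), the left-hand side is at most

$$Z_0\Big(S(m)+w_+\sum_{j\ge0}\lambda_{m_j}^2S(m_j)\Big).$$

On the other hand,

$$S(\lambda)\ge\sum_{j\ge0}\lambda_{m_j}^2\big(S(m_j)-S(m_{j-1})\big)\ge(1-1/w_-)\sum_{j\ge0}\lambda_{m_j}^2S(m_j).$$

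So $Z=K_0Z_0$ has the required properties. □

Define $\Delta$ by $U=S-B+\Delta$. The next lemma says that $\Delta$ is almost constant.

**Lemma 3.3.** *For every $\eta\in(0,1]$ the following variables are negligible:*

$$W_N=\sup_n\big(|\delta^2N(n)-S(n)|-\eta S(n)\big)_+,\qquad W_\Delta=\sup_n\big(|\Delta(n)-\Delta(n_\#)|-\eta E(n)\big)_+ .$$

*Proof.* Let $\tau_m$ be the supremum over $n\ge m$ in Assumption 3.2. For $n<m$ we have

$$|N(n)-V(n)|\le\max\{N(m),V(m)\}\le2V(m)+\tau_m .$$

Hence $W_N\le\delta^2(2V(m)+\tau_m)$ for every $m$, and $W_N$ is negligible.

With $H(n)=\delta\sum_{k\le n}\theta_k\zeta_k$ we have

$$\Delta(n)=\|x\|^2+\big(\delta^2N(n)-S(n)\big)+2H(n).$$

Since $\eta$ is arbitrary and $E(n_\#)\le E(n)$, it suffices to show that

$$W_H=\sup_n\big(|H(n)-H(n_\#)|-2\eta E(n)\big)_+$$

is negligible. Fix $m_0\ge n_1$, and put $\omega=\omega_{m_0}$ and $m=\max\{n_\#,m_0\}$. Then $B(m)\le E_\#$, $S(m)\le E_\#+S(m_0)$, and

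$$W_H\le2\sup_n\big(|H(n)-H(m)|-\eta E(n)\big)_+ .$$

We distinguish three ranges of $n$.

First let $n\ge m$. Apply Lemma 3.2 to $\phi=\sum_{k>m}\theta_ku_k$ and the cut-off filter at $n$. This gives

$$|H(n)-H(m)|\le\sqrt{2ZS(n)}\le\eta S(n)+Z/(2\eta),\qquad \mathbb EZ\le K_0\,\omega E_\# .$$

Next let $n<m$ and $B(n)\ge2E_\#/\eta^2$. The Cauchy–Schwarz inequality and $\delta^2N(m)\le2S(m)+W_N$ give

$$|H(n)-H(m)|\le\frac\eta2B(n)+\frac{\delta^2N(m)}{2\eta}\le\eta B(n)+\frac{S(m_0)+W_N}{\eta}.$$

The remaining indices form an interval ending at $m-1$. Let $Y$ be the maximum of $|H(n)-H(m)|$ over this interval, or $0$ if it is empty. Lemma 3.1 gives $\mathbb EY^2\le2\omega S(m)E_\#/\eta^2$. Since $Y\le\sqrt\omega\,S(m)+Y^2/(\sqrt\omega\,S(m))$, we can write

$$Y\le\sqrt\omega\,S(m_0)+Y',\qquad Y'\ge0,\quad\mathbb EY'\le\sqrt\omega\,(1+2/\eta^2)E_\# .$$

Altogether $W_H\le C\delta^2+2W_N/\eta+Z/\eta+2Y'$. For large $m_0$ the last two terms have mean at most $\varepsilon E_\#$, which proves the claim. □

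**Proposition 1.** *Let $\gamma>\Gamma$ and $\hat S=\hat S_\gamma$. For every $\eta>0$ there is a negligible $W$ such that, for all $n\ge0$,*

$$-\gamma B(n)-\eta E(n)-W\ \le\ \hat S(n)-S(n)\ \le\ 2\gamma S(n)+\gamma B(n)+\eta E(n)+W. \tag{10}$$

*Proof.* Let $\eta\le1$ and $M=q_I$. For $n$ beyond some $n_2$ which does not depend on $Q$, Assumption 3.1 provides $T_n\in\mathcal T$ with $T_n(1)=S(n)$ and $|S(nq_i)-T_n(q_i)|\le\eta S(n)$ for all $i$. For $n\le n_2$ put $T_n=0$. Then, for all $n$ and $0\le i\le I$,

$$|S(nq_i)-T_n(q_i)|\le\eta S(n)+C\delta^2,\qquad E(nq_i)\le(M^b+1)E(n)+C\delta^2 .$$

As $B$ decreases, $|B(n\,\cdot)|_G\le B(n)$, whatever the size of the grid. Together with $U=S-B+\Delta$ and Lemma 3.3 this yields

$$|U(n\,\cdot)-T_n|_G\le B(n)+2I(M^b+2)\,\eta E(n)+W \tag{11}$$

with a negligible $W$. Taking $T=T_n$ in (7) gives

$$\hat S(n)\le(1+2\gamma)T_n(1)+\gamma|U(n\,\cdot)-T_n|_G .$$

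Conversely, (6) and the triangle inequality show that for every $T\in\mathcal T$

$$T_n(1)\le(1+2\gamma)T(1)+\gamma|U(n\,\cdot)-T|_G+\gamma|U(n\,\cdot)-T_n|_G .$$

Hence $\hat S(n)\ge T_n(1)-\gamma|U(n\,\cdot)-T_n|_G$. Insert (11) into both bounds. Since $\eta$ was arbitrary and the grid is fixed, (10) follows. □

### 3.3. Statement and proof of the main result

**Theorem 1.** *Let $\mathcal T$ be a color model with ambiguity $\Gamma$, and let $\mathcal Q$ satisfy Assumptions 3.1–3.3.*

(a) *For $\gamma>\Gamma$ the minimizer $n_*$ of (8) exists almost surely. It has oracle constant $1+12\gamma+\varepsilon$ on $\mathcal Q$ for every $\varepsilon>0$.*

(b) *There is a single rule which has oracle constant $1+12\Gamma+\varepsilon$ on $\mathcal Q$ for every $\varepsilon>0$.*

(c) *No rule has an oracle constant smaller than $1+\Gamma$ on $\mathcal Q_{\mathcal T}$.*

*Consequently, if $\mathcal Q\supset\mathcal Q_{\mathcal T}$, then*

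$$1+\Gamma\le\Pi(\mathcal Q)\le1+12\,\Gamma .$$

*Proof.* (a) We use only (10) and $\hat S\ge0$. Put $F(n)=f(n)+\Delta(n_\#)$ and $D(n)=\min\{S(n),\gamma B(n)\}$. Then

$$F(n)=2\hat S(n)-S(n)+B(n)-\big(\Delta(n)-\Delta(n_\#)\big).$$

Since $\hat S\ge0$, the term $\gamma B(n)$ on the left of (10) may be replaced by $D(n)$. By Lemma 3.3, for every small $\eta>0$ there is thus a negligible $W$ with

$$(1-\eta)E(n)-2D(n)-W\le F(n)\le(1+4\gamma+\eta)E(n)+W .$$

The left-hand side tends to infinity with $n$, so $n_*$ exists. From $F(n_*)\le F(n_\#)$ we get

$$(1-\eta)E(n_*)\le(1+4\gamma+\eta)E_\#+2D(n_*)+2W. \tag{12}$$

Suppose that $\gamma\ge1/4$. We have $B(n)\le E_\#$ for $n\ge n_\#$, and $S(n)\le E_\#$ for $n\le n_\#$. Hence $D(n_*)\le\max\{\gamma,1\}E_\#\le4\gamma E_\#$.

If $\gamma<1/4$, we use instead $D(n_*)\le\gamma E(n_*)$ and $(1+4\gamma)/(1-2\gamma)\le1+12\gamma$.

In both cases (12), with $\eta$ small enough, gives $E(n_*)\le(1+12\gamma+\varepsilon/2)E_\#+W'$ with a negligible $W'$. Finally,

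$$\|x-x_{n_*}^\delta\|^2=B(n_*)+\delta^2N(n_*)\le(1+\eta)E(n_*)+W_N ,$$

and taking expectations proves (a).

(b) We let $\gamma$ decrease slowly with $n$. Put $\gamma_j=\Gamma+1/j$, and let $W_j$ be the variable in (10) for $\gamma_j$ and $\eta=1/j$. Since $\inf_QV(n)\to\infty$, there are integers $0=l_1<l_2<\dots$ such that

$$\mathbb E\big(W_j-S(l_j)/j\big)_+\le2^{-j}(E_\#+\delta^2),\qquad j\ge2 .$$

Then $W=\sum_j(W_j-S(l_j)/j)_+$ is negligible. For $l_j\le n<l_{j+1}$ put $\tilde S(n)=\hat S_{\gamma_j}(n)$. This value satisfies (10) with $\gamma_j$, with $\eta=2/j$, and with the common variable $W$. Define

$$\hat S(n)=\inf_{m\ge n}\tilde S(m).$$

Given $\eta\in(0,1)$, there is $n_0$ such that $\tilde S$ satisfies (10) with $\gamma=\Gamma$ for all $n\ge n_0$. The same is true of $\hat S$, because the lower bound $(1-\eta)S(n)-(\Gamma+\eta)B(n)-W$ increases with $n$. For $n<n_0$ we have

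$$0\le\hat S(n)\le\tilde S(n_0),\qquad S(n)\le S(n_0)\le C\delta^2,\qquad B(n_0)\le B(n),$$

so (10) holds there with $W+C\delta^2$ in place of $W$.

Thus $\hat S$ satisfies the conclusion of Proposition 1 with $\gamma=\Gamma$. The proof of (a) now applies to the minimizer of $2\hat S(n)-U(n)$.

(c) We construct two Bayesian experiments with the same data. Let $T,T'\in\mathcal T$ satisfy $T(1)\ge T'(1)>0$ and $\operatorname{TV}(T-T')<\infty$. For integers $m,\ell\ge1$ put

$$s_k=T\big(\tfrac km\big)-T\big(\tfrac{k-1}m\big),\qquad s_k'=T'\big(\tfrac km\big)-T'\big(\tfrac{k-1}m\big).$$

These are the noise variances of two laws in $\mathcal Q_{\mathcal T}$, at the squared levels $T(1/m)$ and $T'(1/m)$. Both levels tend to zero as $m\to\infty$. Draw the coefficients of the two solutions independently from centered normal laws with variances

$$(\beta_k,\beta_k')=\begin{cases}(s_k',\,s_k),&k\le\ell m,\\ \big((s_k'-s_k)_+,\,(s_k-s_k')_+\big),&k>\ell m.\end{cases} \tag{13}$$

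So solution and noise exchange their roles up to frequency $\ell m$. The sum $d=\sum_{k>\ell m}(\beta_k+\beta_k')$ is at most the variation of $T-T'$ on $[\ell,\infty)$. Hence both solutions lie in $\mathcal X$ almost surely. In both experiments the $z_k$ are independent centered normal variables with variance $\Sigma_k=s_k+\beta_k=s_k'+\beta_k'$.

Here we take $\ell=1$. In the first experiment, $\theta_k$ has conditional mean $z_k\beta_k/\Sigma_k$ given the data. Estimating it by $z_k$ instead of $0$ therefore changes the conditional expected loss by $z_k^2(s_k-\beta_k)/\Sigma_k$. Summed over both experiments, the change is

$$z_k^2\,(s_k+s_k'-\beta_k-\beta_k')/\Sigma_k\ge0 .$$

So, for any rule, the two Bayes risks add up to at least their sum for $n_*=0$, which is $T(1)+T'(1)+d$.

On the other hand, the choice $n=0$ in the first experiment and $n=m$ in the second gives the sum $2T'(1)+d$. Integrating (3) over both priors, we obtain

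$$T(1)-T'(1)\le(\Omega-1)\big(2T'(1)+d\big)+C\big(T(1/m)+T'(1/m)\big).$$

Letting $m\to\infty$ shows first that $\Omega\ge1$. We may then replace $d$ by $\operatorname{TV}(T-T')$, and (5) yields $\Omega\ge1+\Gamma$. □

**Remark 1.** The rule in (a) depends only on $\mathcal T$ and $\gamma$. The rule in (b) also uses the speed of convergence in the assumptions. For a rigid model it is asymptotically exact: $\mathbb E\|x-x^\delta_{n_*}\|^2\le(1+o(1))E_\#$ as $E_\#/\delta^2\to\infty$, uniformly in $x$ and $Q$.

**Remark 2.** Part (a) remains true if both $f$ and $E$ are minimized over $n\le\bar n$ only. In the proof one compares $n_*$ with the restricted minimizer of $E$. The rule then uses only the coefficients with $k\le q_I\bar n$, and the constants do not depend on $\bar n$.

## 4. Discussion and relation to previous work

### 4.1. Sufficient conditions

**Lemma 4.1.** *Suppose that Assumption 3.1 holds, that all $Q\in\mathcal Q$ are Gaussian, and that $\sup_QL(n)\log n/V(n)\to0$. Then Assumptions 3.2 and 3.3 hold. In particular, $\mathcal Q_{\mathcal T}$ satisfies Assumptions 3.1–3.3 for every color model.*

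*Proof.* Assumption 3.3 is immediate. Put $d_n=V(n)/L(n)\ge1$. The variable $N(n)$ is a weighted sum of independent $\chi_1^2$ variables, whose weights have sum $V(n)$ and maximum $L(n)$. Bernstein's inequality [24, Thm. 2.8.2] gives

$$\mathbb P\big(|N(n)-V(n)|>tV(n)\big)\le2\exp\big(-c\,d_n\min\{t,t^2\}\big)$$

with an absolute constant $c>0$. For $\eta\le1$, integration over $t\ge\eta$ yields

$$\mathbb E\big(|N(n)-V(n)|-\eta V(n)\big)_+\le\frac{2V(n)}{c\eta}\,e^{-c\eta^2d_n}.$$

By (9), $V(n)$ grows at most polynomially, while $d_n/\log n\to\infty$. Both hold uniformly in $Q$. Summing over $n\ge m$ proves Assumption 3.2.

For $\mathcal Q_{\mathcal T}$ we have $V(r)=T(\lfloor r\rfloor)$. By (4), Assumption 3.1 holds with the profile $T(n\,\cdot)/T(n)$. Moreover, for $k\le n$,

$$T(k)-T(k-1)\le\max\{1,b\}\,T(k)/k\le\max\{1,b\}\,n^{-\min\{a,1\}}T(n),$$

which bounds $L(n)$ as required. □

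We now examine the ambiguity of three models.

**Example 4** (Superpositions of power laws). Let $\mathcal M_{a,b}$ consist of all profiles

$$T(r)=\int_a^br^\rho\,\nu(d\rho),$$

where $\nu$ is a finite positive measure. By weak compactness this is a color model. It is infinite-dimensional for $a<b$, and yet *it is rigid*.

Indeed, suppose that $\operatorname{TV}(T-T')<\infty$, and put $\Psi(w)=\int e^{\rho w}(\nu-\nu')(d\rho)$. This entire function is of exponential type. It is bounded for $\operatorname{Re}w\le0$, and also on the positive real axis, since $\Psi(\log r)=T(r)-T'(r)$. The Phragmén–Lindelöf principle, applied in the two remaining quadrants, shows that $\Psi$ is bounded, and hence constant. As $\Psi(w)\to0$ for $w\to-\infty$, we get $T=T'$.

For instance, let $t_k=k^{-\mu}$, and let $\xi$ have independent Gaussian coefficients with variances $\int k^{2\tau}\nu(d\tau)$. Here $\nu$ is any probability on a given compact subinterval of $(-\mu-1/2,\infty)$. We have $\sum_{k\le n}k^{\rho-1}\sim n^\rho/\rho$ uniformly for $\rho\in[a,b]$, so Lemma 4.1 applies uniformly in $\nu$. An unknown mixture of colors therefore costs nothing asymptotically.

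**Example 5** (Growth bounds only). The full model $\mathcal T_{a,b}$ corresponds to the noise propagation condition [4, Ass. 4.2], imposed for all spacings. For $p=b/a>1$ we have

$$\Gamma=\frac1{y-1},\qquad\text{where }y>1\text{ solves }y^p=y+2. \tag{14}$$

To see this, put $r_0=y^{1/a}$. Comparing increments over $[1,r_0]$ and using (4) gives

$$\operatorname{TV}(T-T')\ge(y-1)T(1)-(y^p-1)T'(1)=(y-1)\big(T(1)-T'(1)\big)-2T'(1).$$

This is the upper bound in (14). For equality take $T(r)=py^{p-1}r^a$, and let $T'(r)=r^b$ for $r\le r_0$ and $T'(r)=T(r)-(p-1)y^p$ for $r\ge r_0$. Both belong to $\mathcal T_{a,b}$, and $T-T'$ increases on $[1,r_0]$ and is constant afterwards.

So the price is finite, larger than one, and tends to infinity with $b/a$. For $b=2a$ we have $\Gamma=1$.

**Example 6** (Unknown correlation length). Let $t_k=k^{-\mu}$, and let the noise have a Matérn spectrum proportional to $(w^2+k^2)^{-\sigma}$. The order $0<\sigma<\mu+1/2$ is known, and the corner frequency $w$ is not. The corresponding color model consists of the nonnegative multiples of

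$$T_w(r)=\int_0^rs^{2\mu}(w^2+s^2)^{-\sigma}\,ds\quad(0\le w<\infty),\qquad T_\infty(r)=r^{2\mu+1}.$$

Compare the growth at infinity. Two distinct members can differ by a function of bounded variation only if they are $cT_w$ and $cT_{w'}$ with finite $w\ne w'$. The derivative of their difference is then of exact order $r^{2\mu-2\sigma-2}$. Hence the model is rigid if and only if

$$\mu\ge\sigma+1/2 .$$

For Ornstein–Uhlenbeck noise ($\sigma=1$), uniformity in the correlation length is thus free for $\mu=2$, but not for $\mu=1$.

### 4.2. Relation to previous work

The closest results are the oracle inequalities for quasi-optimality in [5, 3, 4]. They allow noise of unknown color. They require two-sided geometric decay of the bias, and they hold up to a constant factor. Theorem 1 has no condition on the solution, and it determines the best excess $\Pi-1$ within a universal factor.

For deterministic noise, Kindermann and Neubauer [18, 17] prove convergence under conditions on the noise. Their optimal rates need, in general, a further regularity condition on the solution. Raus and Hämarik [23] show that one of the local minimizers of the quasi-optimality function is always good, up to a logarithmic factor. Becker [6] shows that the veto may hold or fail for random noise, depending on the class of laws. Jahn [16] proves convergence under white noise of unknown level, and an oracle inequality in probability for polynomially decaying solutions. Repeated measurements, as in [15], are another way around the veto. We use a single one.

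Oracle inequalities with leading constant close to one are known when the covariance is given [11, 12], or given up to a factor [14]. For dependent noise, Caron, Dedecker and Michel [9] derive penalties which involve the memory exponent, and study an unknown exponent by simulation; see also [10]. To our knowledge, neither the constant one for unknown color and arbitrary solutions, nor a criterion for when it can be reached, has been obtained before.

Several ingredients are classical. With $S$ in place of $\hat S_\gamma$, the function (8) is Mallows' criterion [20]. Reading the penalty from a robust fit at large dimensions is the idea of the slope heuristics [8, 1]. Formula (7) is a variant of McShane's Lipschitz extension [21]. Measuring the difficulty of a problem by a two-point modulus such as (5) follows Donoho and Liu [13]. The use of the ordering of filters in the next section goes back to Kneip [19].

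## 5. General regularization schemes

### 5.1. The functional

Let $\mathcal T$ be rigid. Fix $0<\kappa\le1/40$, and let $\hat S=\hat S_\gamma$ with $\gamma=\kappa^2$.

A filter $g$, extended by $g_0=1$, defines a probability $\pi_g(n)=g_n-g_{n+1}$ on $\{0,1,\dots\}$. Changing the order of summation gives

$$\sum_nS(n)\pi_g(n)=\sum_kg_ks_k,\qquad\sum_nB(n)\pi_g(n)=\sum_k(1-g_k)\theta_k^2. \tag{15}$$

To a filter $\lambda$ we assign the two filters

$$g_k=\begin{cases}1,&\lambda_k\ge1-\kappa,\\ \lambda_k^2,&\text{otherwise,}\end{cases}\qquad h_k=\begin{cases}2\lambda_k-\lambda_k^2,&\lambda_k\ge\kappa,\\ 0,&\text{otherwise,}\end{cases}$$

and the functional

$$f(\lambda)=\sum_n\hat S(n)\,\pi_g(n)+\sum_n\big(\hat S(n)-U(n)\big)\pi_h(n). \tag{16}$$

Up to an additive constant, it estimates the errors of all filters at once.

**Lemma 5.1.** *Under Assumptions 3.1–3.3 there is a negligible $W$ such that*

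$$|f(\lambda)+\Delta(n_\#)-E(\lambda)|\le17\kappa E(\lambda)+W$$

*for all filters with $E(\lambda)<\infty$. Almost surely, $f(\lambda)=\infty$ for all other filters.*

*Proof.* Proposition 1 and Lemma 3.3, with $\eta=\gamma$, give a negligible $W$ such that

$$|\hat S(n)-S(n)|\le3\gamma E(n)+\tfrac W2,\qquad|\hat S(n)-U(n)+\Delta(n_\#)-B(n)|\le4\gamma E(n)+\tfrac W2. \tag{17}$$

Since $(1-\kappa)^{-2}\le1+3\kappa$, we have

$$\lambda_k^2\le g_k\le(1+3\kappa)\lambda_k^2,\qquad(1-\lambda_k)^2\le1-h_k\le(1+3\kappa)(1-\lambda_k)^2 .$$

By (15), the quantity $\sum S(n)\pi_g(n)+\sum B(n)\pi_h(n)$ therefore lies between $E(\lambda)$ and $(1+3\kappa)E(\lambda)$.

Furthermore, $h_k\le2\lambda_k^2/\kappa$ and $1-g_k\le2(1-\lambda_k)^2/\kappa$. So both $\sum E(n)\pi_g(n)$ and $\sum E(n)\pi_h(n)$ are at most $2E(\lambda)/\kappa$. The errors in (17) thus contribute at most $14\kappa E(\lambda)+W$.

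If $S(\lambda)=\infty$, the first sum in (16) is infinite by (17), while the second has only finitely many terms. □

### 5.2. Analysis

**Theorem 2.** *For a color model $\mathcal T$ the following are equivalent.*

(i) *$\mathcal T$ is rigid.*

(ii) *$\Pi(\mathcal Q_{\mathcal T})=1$.*

(iii) *For every regularization scheme $\Lambda$ and every $\varepsilon>0$ there is a data-driven choice $\lambda_*\in\Lambda$ with*

$$\mathbb E\|x-x_{\lambda_*}^\delta\|^2\le(1+\varepsilon)\inf_{\lambda\in\Lambda}E(\lambda)+C\delta^2. \tag{18}$$

(iv) *For every $\varepsilon>0$ there is a measurable reconstruction $R$, of any form, with*

$$\mathbb E\|x-R(y^\delta)\|^2\le(1+\varepsilon)\inf_{\lambda\in\mathcal F}E(\lambda)+C\delta^2. \tag{19}$$

*Here (18) and (19) are required on every class $\mathcal Q$ satisfying Assumptions 3.1–3.3, with $C$ independent of $x$, $\delta$ and $Q\in\mathcal Q$. The procedures themselves do not depend on $\mathcal Q$.*

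*Proof.* Theorem 1 and Lemma 4.1 show that (i) and (ii) are equivalent. They also show that (iii) implies (ii), because spectral cut-off is a scheme.

*(i) implies (iii) and (iv).* For (iii), let $E_0=\inf_\Lambda E$, which we may assume finite.

For (iv), let $E_0=\inf_{\mathcal F}E$, and let $\Lambda$ be the set of filters with values in $\{0,1/J,\dots,1\}$, where $J=\lceil1/\kappa\rceil$. Round the entries of a filter down if they are at most $1/2$, and up otherwise. This shows that $\inf_\Lambda E\le(1+2\kappa)^2E_0$.

In both cases $\Lambda$ is countable, and only finitely many of its members have $E(\lambda)$ below any given bound. By Lemma 5.1, $f$ almost surely has a minimizer on $\Lambda$. Let $\lambda_*$ be the first one in a fixed enumeration. For (iv) put $R(y^\delta)=x^\delta_{\lambda_*}$.

Below, $K$ denotes absolute constants. Lemma 5.1 gives

$$E_0\le E(\lambda_*)\le(1+K\kappa)E_0+4W .$$

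Cutting off a filter where it drops below $1/2$ shows that $E_\#\le4E_0$. Hence, with $E_1=E_0+C\delta^2$ and $C$ large enough,

$$\mathbb E\big(E(\lambda_*)-E_0\big)\le K\kappa E_1. \tag{20}$$

It remains to pass from $E(\lambda_*)$ to the actual error. Write $x-x_\lambda^\delta=\phi_\lambda-e_\lambda$, where

$$\phi_\lambda=\sum_k(1-\lambda_k)\theta_ku_k,\qquad e_\lambda=\delta\sum_k\lambda_k\zeta_ku_k .$$

By Lemma 3.3 with $\eta=\kappa$,

$$\|e_\lambda\|^2=\sum_n\delta^2N(n)\pi_{\lambda^2}(n)\le(1+\kappa)S(\lambda)+W_N .$$

After enlarging $C$, it follows that

$$\mathbb E\big(\|\phi_{\lambda_*}\|^2+\|e_{\lambda_*}\|^2\big)\le(1+K\kappa)E_1. \tag{21}$$

For the mixed term we use a deterministic set $\Phi$ of at most $2/\kappa+2$ vectors, each of squared norm at most $2E_0$, such that

$$\min_{\phi\in\Phi}\|\phi_\lambda-\phi\|^2\le\kappa E_0+2\big(E(\lambda)-E_0\big),\qquad\lambda\in\Lambda. \tag{22}$$

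In case (iii), sort the filters with $B(\lambda)<2E_0$ by the integer part of $B(\lambda)/(\kappa E_0)$. Let $\Phi$ consist of $0$ and one $\phi_\lambda$ from each class. The filters are ordered, so $\|\phi_\lambda-\phi_{\lambda'}\|^2\le|B(\lambda)-B(\lambda')|$, and (22) holds within the classes. If $B(\lambda)\ge2E_0$, then $\|\phi_\lambda\|^2\le E(\lambda)\le2(E(\lambda)-E_0)$.

In case (iv), $E$ has a minimizer $\lambda^\circ$ on $\mathcal F$. This follows from pointwise compactness and Fatou's lemma, since a decreasing sequence with finite $S(\lambda)$ tends to zero. As $\mathcal F$ is convex, the parallelogram law gives

$$\tfrac12\|\phi_\lambda-\phi_{\lambda^\circ}\|^2\le E(\lambda)+E(\lambda^\circ)-2E\big(\tfrac{\lambda+\lambda^\circ}2\big)\le E(\lambda)-E_0 .$$

So $\Phi=\{\phi_{\lambda^\circ}\}$ satisfies (22).

Now fix $m\ge n_1$ with $2(2/\kappa+2)K_0\omega_m\le\kappa$, and enlarge $C$ so that $S(m)\le E_1$. The variables $Z_\phi$ from Lemma 3.2 satisfy $\mathbb E\sum_{\phi\in\Phi}Z_\phi\le\kappa E_0$, and

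$$|\langle\phi_{\lambda_*},e_{\lambda_*}\rangle|\le\min_{\phi\in\Phi}\|\phi_{\lambda_*}-\phi\|\,\|e_{\lambda_*}\|+\Big(\sum_{\phi\in\Phi}Z_\phi\Big)^{1/2}\big(S(\lambda_*)+S(m)\big)^{1/2}.$$

By (20)–(22) and the Cauchy–Schwarz inequality, the right-hand side has mean at most $K\sqrt\kappa\,E_1$. Thus $\mathbb E\|x-x_{\lambda_*}^\delta\|^2\le(1+K\sqrt\kappa)E_1$. It suffices to choose $\kappa$ small, depending only on $\varepsilon$.

*(iv) implies (i).* If $\mathcal T$ is not rigid, there are $T,T'\in\mathcal T$ with $T(1)>T'(1)>0$ and $\operatorname{TV}(T-T')<\infty$. Put

$$\chi=\frac{(T(1)-T'(1))^2}{4\,(T(1)+T'(1))}>0 .$$

Consider the two experiments (13), with $\ell$ so large that $d\le\chi/2$ for all $m$.

For $k\le\ell m$, the two conditional means of $\theta_k$ add up to $z_k$. The sum of the two risks in this coordinate is therefore minimized by the estimate $z_k/2$, for which it equals $\Sigma_k/2$. So the two Bayes risks of any reconstruction add up to at least $\Xi=(T(\ell)+T'(\ell))/2$.

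In the first experiment use the filter which is $1/2$ for $k\le\ell m$ and $0$ afterwards. In the second, raise its first $m$ entries to $T(1)/(T(1)+T'(1))>1/2$. The Bayes risks of these two filters add up to $\Xi-\chi+d$.

Integrate (19) over both priors and let $m\to\infty$. This gives $\Xi\le(1+\varepsilon)(\Xi-\chi/2)$, which is false for small $\varepsilon$. □

For regularly varying colors no model needs to be specified at all.

**Corollary 1.** *For every $\varepsilon>0$ there is a reconstruction $R$, depending only on $A$ and $\varepsilon$, with the following property. Let $Q$ be Gaussian with $L(n)\log n=o(V(n))$, and let $V$ be regularly varying with some index $\rho>0$. Then (19) holds for all $x$ and $\delta$, with $C=C(\varepsilon,Q)$. The same is true of (18), for every regularization scheme.*

*Proof.* For a regularly varying function, $V(nr)/V(n)\to r^\rho$ locally uniformly in $r$, and $\log V(n)/\log n\to\rho$; see [7, Ch. 1]. By Lemma 4.1, the class $\{Q\}$ thus satisfies Assumptions 3.1–3.3 for the rigid model $\mathcal M_{1/j,j}$ whenever $1/j\le\rho\le j$.

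Assumption 3.2 implies that $N(n)/V(n)\to1$ almost surely. Also $|\sqrt{U(n)}-\delta\sqrt{N(n)}|\le\|x\|$. Hence $\rho=\lim\log U(n)/\log n$ almost surely, and the least such integer $j$ is determined by the data. Apply the procedures of Theorem 2 for this $j$. □

So far we have worked in the statistical setting of [4]. The results carry over to the two settings with a random solution.

**Corollary 2.** *Let $P$ be a probability on $\mathcal X$. The upper bounds of Theorems 1 and 2, with all squared errors averaged over $x\sim P$, hold with constants independent of $P$ in the following settings.*

- *Bayesian setting: the noise is independent of $x$, and its law belongs to a class satisfying Assumptions 3.1–3.3.*
- *Average case setting: the noise is deterministic and ranges over a set on which $V:=N$ satisfies Assumption 3.1, and $P$ is invariant under all sign changes of the coefficients $\theta_k$.*

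*Proof.* The Bayesian case follows by integration, since the mean of an infimum is at most the infimum of the means.

In the average case, let $\epsilon_k$ be independent symmetric signs. Our choices depend on the data only through the squares $z_k^2$. The error for the coefficients $(\epsilon_k\theta_k)$ and the noise $(\zeta_k)$ therefore equals the error for $(\theta_k)$ and $(\epsilon_k\zeta_k)$. The same holds for each fixed filter. By the invariance of $P$, we are in the Bayesian setting with the laws of $(\epsilon_k\zeta_k)$.

For these laws $N=V$, so Assumption 3.2 holds, and $L(n)=\max_{k\le n}\zeta_k^2$. Assumption 3.1 gives $V(k+1)/V(k)\to1$ and $V(k_0)/V(n)\to0$ for fixed $k_0$, both uniformly. This implies Assumption 3.3. □

**Remark 3.** Consider the model of [4, Ass. 5.1]. It has $t_k=k^{-\mu}$, and independent Gaussian coefficients with standard deviations $k^{-\nu}$ for the solution and $k^\tau$ for the noise, where $\mu>0$, $\nu>1/2$ and $\tau>-1/2$.

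Corollary 1 applies with $\rho=2\mu+2\tau+1$. The posterior mean is given by the filter $\lambda_k=(1+\delta^2k^{2(\mu+\nu+\tau)})^{-1}$, and its risk is of larger order than $\delta^2$. So, as $\delta\to0$, the reconstruction $R$ attains the Bayes risk within the factor $1+\varepsilon+o(1)$, without knowing $\delta$, $\tau$ or $\nu$. By comparison, the bound for the residual principle is not of optimal order [4, Rem. 10].

For the same noise with $\mu+\tau\ge0$, the minimax risk on each Sobolev ellipsoid is asymptotically attained by a filter [22, 12]. Hence the same $R$ also attains Pinsker's constant within the factor $1+\varepsilon$ on every such ellipsoid.

## Conclusion

The cost of not knowing the noise is governed by one number, the ambiguity of the color model, and no condition on the solution is needed. If the model is rigid, a minimization scheme comes arbitrarily close to the best parameter for every regularization scheme in the sense of Example 2. If it is not, solution and noise can partly exchange their roles, and every choice of the cut-off loses a fixed factor.

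The analysis requires polynomial growth of the propagated noise, and randomness in the noise or in the solution. Severely ill-posed problems and the worst case setting are not covered. The exact value of the price between $1+\Gamma$ and $1+12\Gamma$ remains open for $\Gamma>0$.
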